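\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{\bf Solving the Knapsack Problem by Recurrent ReLU Networks of Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hertrich and Skutella showed that a recurrent ReLU network of width $O(P^2)$ can execute the dynamic program for the Knapsack problem with $P$ profit levels. They asked for narrower networks and for lower bounds. We prove that the least width is $\Theta(P^2)$ with one hidden layer, $\Theta(P^{3/2})$ with two, between $\Omega(P)$ and $O(P\log P)$ with three, and $\Theta(P)$ with four or more. For a $(1-\eps)$-approximation on $n$ items, we reduce their width $O(n^4/\eps^2)$ to $O(\eps^{-3/2}\log^{7/2}(n/\eps))$ at constant depth, and prove a lower bound of $\Omega(\min\{n,1/\eps\})$.
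\end{abstract}

\section{Introduction}

An instance of the {\em Knapsack problem} is a list $I$ of items $(p_i,s_i)$, where the profit $p_i$ is a positive integer and the size $s_i\in(0,1]$ is a real number. For a subset $S$ of the items, denote by $p(S)$ and $s(S)$ its total profit and size. The optimal value is $\OPT(I)=\max\{p(S):s(S)\le1\}$. For real $y$, denote
\[
f_I(y)=\min\big(\{2\}\cup\{s(S)~:~S\subseteq I,~p(S)\ge y\}\big)~.
\]
Thus, $f_I$ is nondecreasing and vanishes for $y\le 0$. If $\OPT(I)\le P$, then $\OPT(I)$ is the largest integer $j\le P$ with $f_I(j)\le1$. When an item $(t,s)$ is appended to the list, the function $f=f_I$ changes to
\begin{equation}\label{dp}
f'(j)=\min\{f(j)\,,~f(j-t)+s\}~.
\end{equation}

Hertrich and Skutella \cite{HSk} constructed a recurrent ReLU network with three hidden layers and width $O(P^2)$, which reads the items one at a time and maintains $f_I(1),\ldots,f_I(P)$. They also constructed one with four hidden layers and width $O(n^4/\eps^2)$, which approximates the optimal value of $n$ items within a factor of $1-\eps$. They asked whether these widths can be reduced, and whether lower bounds can be proved beyond those implied by NP-hardness. Their experiments suggested that the width has to grow superlinearly in $P$. We know of no subsequent improvement on either question. For exact networks for other problems see \cite{HSe}, and for lower bounds on monotone and input-convex networks see \cite{HL}.

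We answer both questions. Theorem \ref{exact} gives the order of the least width at every depth, apart from a factor of $\log P$ for three hidden layers. Quadratic width is necessary only with a single hidden layer, and linear width suffices with four. The lower bounds are unconditional and allow arbitrary real weights. Theorem \ref{approx} reduces the width for approximation from polynomial to polylogarithmic in $n$, and also lowers the exponent of $1/\eps$. For approximation at constant depth, we do not determine the best exponent; we place it between $1$ and $3/2$.

The costly operation in (\ref{dp}) is the shift of a vector by an amount that depends on the input. The network of \cite{HSk} has units for every pair of a position and a shift. We use instead the fact that a fixed linear map requires no units, while a diagonal map with entries from a short list requires a constant number of units per coordinate. By indexing the coordinates with the elements of a field of characteristic three, we factor every shift into fixed maps and three such diagonal maps.

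\section{Recurrent networks with integer inputs}

Denote $\sigma(z)=\max\{z,0\}$, and denote by $[\,\cdot\,]\in\{0,1\}$ the truth value of a statement.

\begin{definition}\rm
A {\em network with $L$ hidden layers} consists of units arranged in $L$ layers, some of which may be empty. A unit applies $\sigma$ to an affine function, its {\em argument}, of the inputs and the units of earlier layers. The outputs are affine functions of the inputs and the units.

A {\em recurrent network} consists of an initial state in $\bbR^d$, a network called the {\em cell}, which maps a state and an item to the next state, and an affine {\em readout} of the state. Its {\em width} is the maximum of $d$ and the sizes of the hidden layers of the cell.
\end{definition}

In the terminology of \cite{HSk}, such a cell has depth $L+1$. For bounded $L$, forbidding connections that skip layers changes the width by at most a constant factor.

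\begin{definition}\rm
Denote by $w_L(P)$ the least width of a recurrent network with $L$ hidden layers whose readout after every list $I$ is $(f_I(1),\ldots,f_I(P))$.
\end{definition}

The following identities are verified by checking cases. If $\delta>0$ and $y\notin(\theta-\delta,\theta)$, then
\begin{equation}\label{bit}
[y\ge\theta]=\big(\sigma(y-\theta+\delta)-\sigma(y-\theta)\big)/\delta~.
\end{equation}
Hence, two units compare a constant with a variable that ranges over the integers or over a finite set. In particular, for an integer $t\ge0$, every function of $\min\{t,P\}$ is an affine function of one fixed layer of $O(P)$ units. We call it the {\em control layer}.

If $|z|\le M$ and $b\in\{0,1\}$, then
\begin{equation}\label{gate}
b\,\sigma(z)=\sigma\big(z-M(1-b)\big)~,\qquad b\,z=b\,\sigma(z)-b\,\sigma(-z)~.
\end{equation}
If $|z|\le M$ and $t,\tau$ are integers, then
\begin{align}
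[t\ge\tau]\,z&=\sigma\big(z+M(2t-2\tau+1)\big)-\sigma\big(M(2t-2\tau+1)\big)~,\label{thr}\\
[t=\tau]\,\sigma(z)&=\sigma\big(z+M(t-\tau)\big)-\sigma\big(M(t-\tau)\big)-[t\ge\tau+1]\,z~.\label{equ}
\end{align}
Each of these products takes at most four units in a single layer.

\section{Four cells for the dynamic-programming equation}

In this section, $f\in[0,2]^P$ is an arbitrary vector, extended by $f(j)=0$ for $j\le0$. Also, $t\ge0$ is an integer and $s\in[0,1]$. We write (\ref{dp}) in the form
\begin{equation}\label{dp2}
f'(j)=f(j)-\sigma\big(f(j)-f(j-t)-s\big)~,\qquad j=1,\ldots,P~.
\end{equation}
Replacing $t$ by $\bar t=\min\{t,P\}$ does not change $f'$. A network for (\ref{dp2}), started at the state $(2,\ldots,2)$, gives an upper bound on $w_L(P)$.

\subsection{One and two hidden layers}

\begin{prop}\label{up12}
$w_1(P)=O(P^2)$ and $w_2(P)=O(P^{3/2})$.
\end{prop}
\begin{proof}
Fix $j$ and denote $z_\tau=f(j)-f(j-\tau)-s$. We have
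\[
\sigma(z_t)=\sigma(z_P)+\sum_{\tau=0}^{P-1}[t=\tau]\,\big(\sigma(z_\tau)-\sigma(z_P)\big)~.
\]
By (\ref{equ}), this takes $O(P)$ units in one layer, which proves the first bound.

For the second, let $r=\lceil\sqrt P\,\rceil$ and write $\bar t=ar+b$ with $0\le b<r$. The first layer contains the control layer and, by (\ref{thr}), produces
\[
g(j)=f(j-ar)=f(j)+\sum_{k=1}^{\lfloor P/r\rfloor}[t\ge kr]\,\big(f(j-kr)-f(j-kr+r)\big)~.
\]
By (\ref{gate}), the second layer produces
\[
f'(j)=f(j)-\sum_{\beta=0}^{r-1}[b=\beta]\,\sigma\big(f(j)-g(j-\beta)-s\big)~.
\]
Each layer has $O(P^{3/2})$ units.
\end{proof}

\subsection{Three hidden layers}

Denote $A_N=\bbR[X]/(X^N+1)$. The next proposition follows the recursion of Nussbaumer's convolution algorithm \cite{Nus}. We use the property that this recursion maps monomials to monomials.

\begin{prop}\label{nus}
For $N=2^h\ge4$, there exist $R\le8hN$ and linear maps $V:A_N\to\bbR^R$ and $U:\bbR^R\to A_N$ with the following property. For every integer $t\ge0$, multiplication by $X^t$ equals $UD_tV$, where $D_t$ is diagonal with entries in $\{-1,0,1\}$.
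\end{prop}
\begin{proof}
Denote the least possible $R$ by $c(h)\,N$. The matrix of multiplication by $X^t$ has entries in $\{-1,0,1\}$. Using one diagonal position per entry gives $c(2)\le4$.

For $h\ge3$, let $m=2^{\lfloor h/2\rfloor}$ and $r=N/m$, so that $r$ divides $2m$. Let $B=A_{2m}[Y]/(Y^r+1)$. Define linear maps $\iota:A_N\to B$ and $\pi:B\to A_N$ by
\[
\iota(X^{am+b})=Y^aX^b\quad(0\le b<m)~,\qquad \pi(Y^aX^b)=X^{am+b}\quad(0\le b<2m)~,
\]
where $0\le a<r$. If $t=\alpha m+\beta$ with $0\le\beta<m$, then for every $u\in A_N$,
\[
X^tu=\pi\big(Y^\alpha X^\beta\,\iota(u)\big)~.
\]
Indeed, the degree in $X$ stays below $2m$, and the relation $Y^r=-1$ matches $X^{mr}=-1$.

The elements $X^{2mk/r}$, $k=1,3,\ldots,2r-1$, are roots of $Y^r+1$ in $A_{2m}$. They take distinct values at each complex root of $X^{2m}+1$, so their differences are invertible. Hence, substituting them for $Y$ is an isomorphism from $B$ to $(A_{2m})^r$. In every component, $Y^\alpha X^\beta$ becomes a power of $X$. Since $2mr=2N$, it follows that $c(h)\le2\,c(\lfloor h/2\rfloor+1)$. By induction, $c(h)\le8(h-2)$ for $h\ge3$.
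\end{proof}

\begin{prop}\label{up3}
$w_3(P)=O(P\log P)$.
\end{prop}
\begin{proof}
Let $N$ be the least power of two with $N\ge\max\{4,2P\}$, and let $u=\sum_{j=1}^Pf(j)X^{j-1}$. The coefficient of $X^{j-1}$ in $X^{\bar t}u$ is $f(j-t)$. The first layer is the control layer. The second applies $D_{\bar t}$ to the bounded vector $Vu$, by (\ref{gate}). The third evaluates (\ref{dp2}).
\end{proof}

\subsection{Four hidden layers}

We combine two devices from the computation of Fourier transforms, namely, Rader's indexing by the powers of a generator \cite{Rad} and Bluestein's quadratic substitution \cite{Blu}. In characteristic three, the resulting diagonal maps have only six possible entries.

Let $q$ be a power of $3$. For $x\in\bbF_q$, denote $\chi(x)=\exp(2\pi i\,\mathrm{Tr}(x)/3)$, where $\mathrm{Tr}$ is the trace to $\bbF_3$. For $u:\bbF_q\to\bbC$, denote
\[
(Fu)(\xi)=\sum_z\chi(-\xi z)\,u(z)~,\qquad (M_au)(x)=u(ax)~,\qquad G_a=\sum_z\chi(az^2)~.
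\]

\begin{prop}\label{chirp}
For every nonzero $a\in\bbF_q$, there exist diagonal matrices $C_a$ and $E_a$, whose diagonal entries are sixth roots of unity, such that
\[
M_a=\frac{G_1}{q}\;C_a\,F^{-1}E_a\,F\,C_a\,F~.
\]
\end{prop}
\begin{proof}
In characteristic three, $xy=(x-y)^2-x^2-y^2$. By Fourier inversion,
\begin{align*}
u(ax)&=\frac1q\sum_y\chi(axy)\,(Fu)(y)\\
&=\frac1q\,\chi(-ax^2)\sum_y\chi\big(a(x-y)^2\big)\,\chi(-ay^2)\,(Fu)(y)~.
\end{align*}
Let $C_a$ have the entries $\chi(-ax^2)$. The last sum is the convolution of $C_aFu$ with $\chi(az^2)$. Under $F$, this convolution becomes multiplication by
\[
\sum_z\chi(az^2-\xi z)=\sum_z\chi\big(a(z+\xi/a)^2-\xi^2/a\big)=G_a\,\chi(-\xi^2/a)~.
\]
If $a$ is a square, then $G_a=G_1$. Otherwise, $z^2$ and $az^2$ together cover every element of $\bbF_q$ twice, so $G_a=-G_1$. Let $E_a$ have the entries $\pm\chi(-\xi^2/a)$, with the corresponding sign.
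\end{proof}

\begin{prop}\label{up4}
Each of the vectors $(f(j-t))_{j=1}^P$ and $(f'(j))_{j=1}^P$ can be computed by a network with four hidden layers of $O(P)$ units. In particular, $w_4(P)=O(P)$.
\end{prop}
\begin{proof}
Let $q$ be the least power of $3$ with $q>2P$, and let $g$ generate the multiplicative group of $\bbF_q$. Define $u(g^j)=f(j)$ for $j=1,\ldots,P$, and $u=0$ elsewhere. The exponents $1-P,\ldots,P$ are distinct modulo $q-1$. Hence, for $a=g^{-\bar t}$,
\[
(M_au)(g^j)=f(j-t)~,\qquad j=1,\ldots,P~.
\]

Represent complex numbers by pairs of real numbers. The first layer is the control layer. For every diagonal position of $C_a$ and $E_a$, it supplies six bits that identify the root of unity in that position. By (\ref{gate}), each of these matrices can then be applied to a bounded vector by one layer of $O(q)$ units.

The second layer applies the inner factor $C_a$ of Proposition \ref{chirp}, and the third applies $E_a$. The fixed matrices are absorbed in the weights. We now have complex numbers $y_j$, affine in the third layer, with $f(j-t)=\zeta_jy_j$, where $\zeta_j$ is the entry of $C_a$ at $g^j$. By (\ref{gate}), the fourth layer can evaluate either of
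\begin{align*}
f(j-t)&=\sum_{\zeta^6=1}[\zeta_j=\zeta]\,\mathrm{Re}(\zeta y_j)~,\\
f'(j)&=f(j)-\sum_{\zeta^6=1}[\zeta_j=\zeta]\,\sigma\big(f(j)-\mathrm{Re}(\zeta y_j)-s\big)~.\qedhere
\end{align*}
\end{proof}

\section{Lower bounds on the width}

We count hyperplanes along which the readout is not differentiable. Such hyperplanes were used for lower bounds in \cite{MB}; see \cite{SRV} for width bounds for the maximum function. Here, a unit may serve different hyperplanes for different values of $t$, and the state may hold any piecewise affine encoding of the earlier items. The proof limits the benefit of both.

\begin{prop}\label{low}
Let $m=\lfloor P/2\rfloor\ge4$ and $\tau=\lfloor m/4\rfloor$. Suppose a recurrent network has the readout $(f_I(1),\ldots,f_I(P))$ on every list $I$ of total profit at most $P$.
\begin{enumerate}
\item[(i)] The state has dimension at least $m$, and the cell has at least $m$ units.
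\item[(ii)] If the cell has two hidden layers, of $k_1\ge0$ and $k_2\ge0$ units, then for $B=1,\ldots,\tau$,
\begin{equation}\label{trade}
k_2~\ge~\Big\lfloor\frac{\tau}{B}\Big\rfloor\Big(\frac{3m}{4}-\frac{2k_1}{B}\Big)~.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
Consider $m$ items of profit $1$ and sizes $0<z_1<\cdots<z_m<1/m$. Denote $x_j=z_1+\cdots+z_j$ and $x_0=0$, so that $f(j)=x_j$. The state $h(z)$ after these items is a continuous piecewise affine function of $z\in\bbR^m$. If one more item $(t,s)$ with $t\le\tau$ is read, then coordinate $j$ of the readout is
\begin{equation}\label{kink}
\min\{x_j\,,~x_{j-t}+s\}~,\qquad t\le j\le m~.
\end{equation}

(i) The vectors $x=(x_1,\ldots,x_m)$ fill an open subset of $\bbR^m$ and are affine images of states, so $d\ge m$. Next, fix $z$ and $t=1$. As functions of $s$, the expressions (\ref{kink}) have the distinct breakpoints $z_j$, so they are linearly independent modulo affine functions. Modulo affine functions, they also lie in the span of the units. Hence, there are at least $m$ units.

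(ii) The argument of a unit of the first layer has the form $\alpha(h)+\beta t+\beta's$. Call the unit {\em passive} if $\beta=\beta'=0$. Choose $\eta\in(0,1/m)$ such that $\beta+\beta'\eta\ne0$ for all the other units of this layer, and let $z^*=(\eta,\ldots,\eta)$. At $z=z^*$ and $s=\eta t$, the argument of each of those units is a nonconstant affine function of $t$, so it has exactly one real zero.

Split $\{1,\ldots,\tau\}$ into $B$ intervals, each with at least $\lfloor\tau/B\rfloor$ elements. Call a non-passive unit {\em critical} for an interval if its zero lies between the endpoints of the interval, inclusive. A unit is critical for at most one interval. Fix an interval $T$ with $D\le k_1/B$ critical units.

By continuity, there is a $\delta>0$ such that the argument of every non-passive, non-critical unit of the first layer has a constant sign for
\[
t\in T~,\qquad \|z-z^*\|_\infty<\delta~,\qquad |s-\eta t|<\delta~.
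\]
We take $\delta<\min\{\eta,\,1/m-\eta\}$. Choose a nonempty open set $Z$ of increasing vectors with $\|z-z^*\|_\infty<\delta/m$, on which $h$ and all the passive units are affine. Denote $\Omega_t=Z\times(\eta t-\delta,\,\eta t+\delta)$, and use $(x,s)$ as coordinates on this set.

On the sets $\Omega_t$, $t\in T$, every non-critical unit of the first layer is affine, with an $x$-gradient that does not depend on $t$. The same holds for the arguments of the critical units. Let $W\subseteq\bbR^m$ be the span of the $x$-gradients of these arguments, so that $\dim W\le D$. It follows that for each unit of the second layer there is a single vector $g\in\bbR^m/W$ with the following property: for every $t\in T$, wherever the first layer is locally affine in $\Omega_t$, the $x$-gradient of the argument of the unit equals $g$ modulo $W$.

Choose $Q\subseteq\{1,\ldots,m\}$ with $|Q|\ge m-D$ such that the standard basis vectors $e_j$, $j\in Q$, are linearly independent modulo $W$. Let $i,j\in Q$ with $t=j-i\in T$. Since $|x_j-x_i-\eta t|<\delta$ on $Z$, the hyperplane
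\[
\Pi=\{(x,s)~:~s-x_j+x_i=0\}
\]
meets $\Omega_t$. The function (\ref{kink}) is not differentiable at any point of $\Pi\cap\Omega_t$.

Since $e_j-e_i\notin W$, no argument of a critical unit is a nonzero multiple of $s-x_j+x_i$. Thus, each of these arguments is either identically zero or nonzero at almost every point of $\Pi$. So there is a point of $\Pi\cap\Omega_t$ near which the whole first layer is affine, and hence so are the arguments of the second layer. One of the latter must be a nonzero multiple of $s-x_j+x_i$. Otherwise, the same reasoning would give a point of $\Pi\cap\Omega_t$ near which the readout is affine.

We have shown that some unit of the second layer has a vector $g$ that is a nonzero multiple of $e_j-e_i$ modulo $W$. By the choice of $Q$, distinct pairs $i<j$ give nonparallel vectors modulo $W$, so they require distinct units. For each $t\in T$, the number of pairs is at least $m-t-2D\ge 3m/4-2k_1/B$. This proves (\ref{trade}).
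\end{proof}

\begin{theorem}\label{exact}
The following bounds hold, with absolute constants:
\begin{gather*}
w_1(P)=\Theta(P^2)~,\qquad w_2(P)=\Theta(P^{3/2})~,\\
\Omega(P)\le w_3(P)\le O(P\log P)~,\qquad w_L(P)=\Theta(P)\quad(L\ge4)~.
\end{gather*}
\end{theorem}
\begin{proof}
The upper bounds are Propositions \ref{up12}, \ref{up3} and \ref{up4}. The linear lower bound is Proposition \ref{low}(i). For one hidden layer, set $k_2=0$ and $B=\tau$ in (\ref{trade}) to get $k_1\ge3m\tau/8$. For two hidden layers and large $m$, set $B=\lceil\sqrt m\,\rceil$. Then either $k_1>m^{3/2}/4$, or $k_2\ge\lfloor\tau/B\rfloor\,m/4=\Omega(m^{3/2})$.
\end{proof}

\begin{remark}\rm
The width counts units, as in \cite{HSk}. Our fixed linear maps are dense, so we claim no reduction in the number of weights.
\end{remark}

\section{Approximating the optimal value}

The optimal value is discontinuous in the sizes. Therefore, as in \cite{HSk}, the final comparison with the capacity is made outside the network.

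\begin{definition}\rm
Suppose the readout of a recurrent network is a list of pairs $(\pi_j,c_j)$. Its {\em estimate} is $\max(\{0\}\cup\{\pi_j:c_j\le1\})$. The network is {\em $(n,\eps)$-accurate} if the estimate lies between $(1-\eps)\OPT(I)$ and $\OPT(I)$ for every list $I$ of at most $n$ items, with no bound on the profits.
\end{definition}

We assume $n\ge2$ and $0<\eps\le1/2$. The lower bound is a dimension argument of the kind used for set functions in \cite{Wag}.

\begin{prop}\label{alow}
The state of an $(n,\eps)$-accurate network has dimension at least $m=\min\{n-1,\,\lceil1/(2\eps)\rceil-1\}$.
\end{prop}
\begin{proof}
Let $h(z)$ be the state after the items $(j,z_j)$, $j=1,\ldots,m$, where $1/2<z_1<\cdots<z_m<1$. No two of these items fit together. Suppose $h(z)=h(z')$ and $z_j<z'_j$. Append the item $(m,\,1-z_j)$ to both lists. The optimal value is $m+j$ for $z$ and at most $m+j-1$ for $z'$. The two estimates are equal, so $(1-\eps)(m+j)\le m+j-1$. This implies $\eps\ge1/(2m)$, a contradiction. Thus, the piecewise affine map $h$ is injective on an open subset of $\bbR^m$, and $d\ge m$.
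\end{proof}

For the upper bound, we use the rounding of profits \cite{IK} and the approximate merging of tables along a tree \cite{Chan,HNRS}. The merges follow the binary scheme of \cite{BS}, and their work is spread over time as in \cite{OvL}. Denote
\begin{gather*}
J=\lceil\log_2(n+1)\rceil~,\qquad H=1+\ln(2n/\eps)~,\\
\gamma=1\big/\lceil(6J+24)/\eps\rceil~,\qquad K=\lceil\ln(4ne^{3H})/\gamma\rceil~.
\end{gather*}
Thus, $J=O(H)$, $1/\gamma=O(H/\eps)$ and $K=O(H/\gamma)$.

\subsection{Tables on a geometric grid}

Denote $\Lambda=\{e^{\gamma k}:k=0,\ldots,K\}$. A {\em grid item} has a profit that is either $0$ or a point $e^{\gamma k}\in[2,\,4e^{3H}]$. It is presented by its size and the integer $k$, where $k=0$ stands for zero profit. In this subsection and the next, a list consists of grid items, at most $n$ of which have positive profit. Its total profit is therefore at most $e^{\gamma K}$. The concatenation of two lists is denoted by $I+I'$.

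\begin{definition}\rm
A {\em table for $I$ with error $\delta$} is a map $T:\Lambda\to[0,2]$ such that $f_I(y)\le T(y)\le f_I(e^\delta y)$ for every $y\in\Lambda$. The {\em empty table} is $T\equiv2$.

For a positive integer $N$, the {\em expansion} of $T$ at resolution $N$ has one row $A$ for each integer $\nu$ with $1\le2^\nu\le e^{\gamma K}$. The row has the {\em step} $u=2^\nu/N$. For $i=1,\ldots,2N$, the entry $A(i)$ is the value of $T$ at the least point of $\Lambda$ that is at least $iu$, or $2$ if there is none. For $i\le0$, let $A(i)=0$.

The {\em contraction} of a family of such rows assigns to $y\in\Lambda$ the entry $A(\lceil y/u\rceil)$ of the row with $2^\nu\le y<2^{\nu+1}$.
\end{definition}

There are $O(H)$ rows. Both operations only copy coordinates and constants, so they require no units. If $\delta\le\ln2$ and $\lambda=e^{\delta+\gamma}$, then every row of the expansion satisfies
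\begin{equation}\label{row}
f_I(iu)\le A(i)\le f_I(\lambda iu)~.
\end{equation}
For $1\le iu\le e^{\gamma K}$, this follows from monotonicity. For larger $iu$, all three values are $2$. For $0<iu<1$, it holds because $f_I$ is constant on $(0,2]$. All the errors below are at most $\eps/2<\ln2$.

\begin{definition}\rm
To {\em insert} an item $(p,s)$ into a family of rows is to apply (\ref{dp}) to each row with $t=\lfloor p/u\rfloor$. To {\em merge} two tables is to expand both at resolution $1/\gamma$, replace each pair $A,A'$ of corresponding rows by
\begin{equation}\label{conv}
C(i)=\min_{0\le j\le2/\gamma}\big\{A(j)+A'(i-j)\big\}~,
\end{equation}
and contract.
\end{definition}

\begin{prop}\label{err}
Let $T$ be a table for $I$ with error $\delta\le\ln 2$.
\begin{enumerate}
\item[(i)] Let $I'$ have $r$ items, and let $N\ge(r+1)/\gamma$. Expanding $T$ at resolution $N$, inserting the items of $I'$ in any order, and contracting gives a table for $I+I'$ with error $\delta+2\gamma$.
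\item[(ii)] Merging $T$ with a table for $I'$ with error $\delta$ gives a table for $I+I'$ with error $\delta+3\gamma$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix $y\in\Lambda$, its row, and $i=\lceil y/u\rceil$. Then $y\le iu\le y+u$ and $u\le y/N$, where $N=1/\gamma$ in (ii). In both parts the new entry is at most $2$. So, for the upper bounds, it suffices to show that it is at most $s(S)+s(S')$ whenever $S\subseteq I$ and $S'\subseteq I'$ have enough total profit.

(i) Denote by $t(S')$ the sum of $\lfloor p/u\rfloor$ over $S'$. The new entry is
\[
\min_{S'\subseteq I'}\big\{A(i-t(S'))+s(S')\big\}~.
\]
Since $u\,t(S')\le p(S')$, it is at least $f_{I+I'}(y)$, by (\ref{row}). Suppose $p(S)+p(S')\ge e^{\delta+2\gamma}y$. The latter is at least $\lambda(y+(r+1)u)$, so
\[
\lambda\,(i-t(S'))\,u~\le~\lambda\big(y+(r+1)u-p(S')\big)~\le~p(S)~.
\]
By (\ref{row}), $A(i-t(S'))\le s(S)$.

(ii) By (\ref{row}), every term in (\ref{conv}) is at least $f_{I+I'}(iu)\ge f_{I+I'}(y)$. Suppose $p(S)+p(S')\ge e^{\delta+3\gamma}y$, which is at least $\lambda(y+2u)$. For $j=\min\{i,\lfloor p(S)/(\lambda u)\rfloor\}$, we have $\lambda ju\le p(S)$ and $\lambda(i-j)u\le p(S')$. By (\ref{row}), $C(i)\le s(S)+s(S')$.
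\end{proof}

\subsection{Merging while items arrive}

\begin{prop}\label{core}
There is a recurrent network with $O(1)$ hidden layers and width $O(HJ\gamma^{-3/2})$ that reads up to $n$ grid items and, after each of them, holds a table with error $(3J+4)\gamma$ for the items read so far. If the number of layers is unrestricted, then width $O(HJ/\gamma)$ suffices. In both cases, the state is bounded.
\end{prop}
\begin{proof}
First, we carry out one merge over several time steps. Let $G=\lceil\sqrt{2/\gamma+1}\,\rceil$, and pad $A$ with entries equal to $2$. For each pair of rows, keep $G$ rows $C_0,\ldots,C_{G-1}$, initially equal to $2$. In time step $r=0,\ldots,G-1$, set, for all $a$ and $i$,
\[
C_a(i)\leftarrow\min\big\{C_a(i)\,,~A(aG+r)+A'(i-aG-r)\big\}~.
\]
After each step, move the entries of $A$ down by one position and those of $A'$ up by one position. The operands are then always at the same coordinates of the state. In $G$ further steps, set $C_a\leftarrow\min\{C_a,C_{a+1}\}$ for $a<G-1$. Now $C_0$ is the row (\ref{conv}). With one step for loading and one for storing, a merge takes $2G+2$ steps and width $O(HG/\gamma)$.

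Second, we maintain a table for a growing sequence of blocks of items. Keep registers $B_0,\ldots,B_{J-1}$. Each is either free and holds the empty table, or occupied and holds a table for some of the blocks. Every block processed so far belongs to exactly one register. Given a table $C$ with error $2\gamma$ for a new block, let $j^*$ be the index of the first free register. For $j=0,\ldots,J-1$, replace $C$ by its merge with the old content of $B_j$. If $j<j^*$, then free $B_j$. If $j=j^*$, then store in $B_j$ the value that $C$ had before this merge.

The occupied registers count the blocks in binary, so $j^*$ exists for each of the first $n$ blocks. By Proposition \ref{err}(ii) and induction, both operands of merge $j$ have error $(3j+2)\gamma$. Hence, after $m=J(2G+2)$ steps, $C$ is a table with error $(3J+2)\gamma$ for all the blocks.

Third, we account for the items that arrive in the meantime. Divide time into rounds of $m$ steps, and let $I_r$ be the block read in round $r$. For $r\le0$, let $I_r$ consist of items of zero profit. Expansions for insertions have resolution $N=(3m+1)/\gamma$. In round $r$, four processes run in parallel:
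\begin{enumerate}
\item[(a)] Insert $I_r$ into the expansion of the empty table, and contract at the end.
\item[(b)] Apply the procedure of the registers to the result of (a) from the previous round. This gives a table for the blocks up to $I_{r-1}$.
\item[(c)] Expand the result of (b) from the previous round, and insert $I_{r-1}$ and $I_r$. In each step, insert the current item and the item read $m$ steps earlier.
\item[(d)] Start with the rows that resulted from (c) in the previous round, and insert the items of $I_r$ as they arrive.
\end{enumerate}
All the tables and rows are initially those of the empty list. At any time, the rows in (d) come from a table with error $(3J+2)\gamma$ by at most $3m$ insertions, and they account for every item read so far exactly once. By Proposition \ref{err}(i), their contraction has error $(3J+4)\gamma$.

It remains to count units. The values $\lfloor p/u\rfloor$ are functions of the integer $k\le K$, so they are obtained from one layer of $O(K)$ units. A time step has four insertions. By Proposition \ref{up4}, they take $O(1)$ layers of width $O(HN)=O(HJ\gamma^{-3/2})$. The position in the round is kept as a cyclically rotating unit vector of length $m$, and the last $m$ items are kept in $2m$ coordinates. The bits $[j=j^*]$ are conjunctions of occupancy bits and their negations, and each takes one unit. Every loading and storing selects among bounded values according to such bits, so it is done by (\ref{gate}). The registers take $O(JK)$ units. The total width is $O(HJ\gamma^{-3/2})$.

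If the number of layers is unrestricted, then treat each item as a block, inserted into the empty table at resolution $2/\gamma$. Carry out all $J$ merges inside one application of the cell, taking the terms of (\ref{conv}) one value of $j$ at a time. The width is $O(JK)=O(HJ/\gamma)$.
\end{proof}

\subsection{Profits of arbitrary magnitude}

The identity (\ref{gate}) does not apply to unbounded values, so we cannot use it to store a reference profit and replace it when needed. We keep instead the running maximum of the profits, together with a bounded estimate of its logarithmic growth.

Denote $\mu_i=\max\{p_1,\ldots,p_i\}$, $\mu_0=0$, and $\rho_i=\ln(\mu_i/\mu_{i-1})$, with $\rho_1=\infty$. Comparing a ratio of two integers with a fixed rational number amounts to testing the sign of an integer linear form. Hence, by (\ref{bit}), a step function of such a ratio takes two units per rational breakpoint.

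Choose rational breakpoints whose logarithms start in $[\gamma/(2n),\,\gamma/n]$ and grow by factors between $1+\gamma/(2H)$ and $1+\gamma/H$ until they exceed $2H$. There are $O(H^2/\gamma)$ of them. Round $\rho_i$ up to one of these logarithms, or to $\infty$ if there is none, and truncate at $2H$. The result $g_i$ satisfies
\begin{equation}\label{growth}
\min\{\rho_i,\,2H\}~\le~g_i~\le~(1+\gamma/H)\,\rho_i+\gamma/n~.
\end{equation}

The state contains $\mu_i$, a number $\ell\in[0,H)$, initially $0$, and two copies of the network of Proposition \ref{core}, called {\em young} and {\em old}. When item $i$ arrives, one of the following is done first:
\begin{enumerate}
\item[(i)] If $\ell+g_i<H$, set $\ell\leftarrow\ell+g_i$.
\item[(ii)] If $H\le\ell+g_i<2H$, the young copy becomes the old one, a new young copy is started, and $\ell\leftarrow\ell+g_i-H$.
\item[(iii)] If $\ell+g_i\ge2H$, both copies are started anew, and $\ell\leftarrow0$.
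\end{enumerate}
During $n$ steps, $\ell$ ranges over a finite set, and the states of the copies are bounded. So (\ref{bit}) and (\ref{gate}) implement these rules.

The {\em offset} $o$ of a copy is $\ell$ if it is young and $\ell+H$ if it is old. Its {\em scale} at time $i$ is
\[
v_i=\mu_i\,e^{-o}/(4e^H)~.
\]
Each copy then receives a grid item of size $s_i$ and profit $\tilde p_i$, defined as follows. Fix a rational $\theta$ between $e^{-H}$ and $e^{1-H}=\eps/(2n)$. If $p_i/\mu_i<\theta$, then $\tilde p_i=0$. Otherwise, a step function of $p_i/\mu_i$ with $O(H/\gamma)$ rational breakpoints gives an integer $a$ such that
\[
0\le\ln(4e^Hp_i/\mu_i)-\gamma a\le2\gamma~,
\]
and we let $\tilde p_i=e^{\gamma k}$ with $k=a+\lfloor o/\gamma\rfloor$. In this case,
\begin{equation}\label{feed}
e^{-3\gamma}\,p_i/v_i~\le~\tilde p_i~\le~p_i/v_i~.
\end{equation}
Since $4\le p_i/v_i\le4e^{3H}$, this is indeed a grid item.

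\begin{prop}\label{scale}
After a nonempty list $I$ of at most $n$ items, let $\tilde I$ be the list that the old copy has received since it was started, and let $v$ be its scale. Then
\[
e^{-6\gamma}(1-\eps/2)\,\OPT(I)~\le~v\cdot\OPT(\tilde I)~\le~\OPT(I)~.
\]
\end{prop}
\begin{proof}
Suppose this copy was started at item $b$. At each later item, its offset increases by $g_i$ and stays below $2H$, so $g_i\ge\rho_i$ by (\ref{growth}). Its scale is multiplied by $e^{\rho_i-g_i}\le1$. Also by (\ref{growth}),
\[
\sum_{i>b}(g_i-\rho_i)~\le~(\gamma/H)\cdot2H+\gamma~=~3\gamma~.
\]
Thus, $e^{-3\gamma}v_i\le v\le v_i$ for $i\ge b$. By (\ref{feed}), $v\tilde p_i\le p_i$, which gives the upper bound.

Let $\mu$ be the largest profit in $I$. We claim that $\sum_{i\ge b}g_i>H$. If the copy was started by rule (iii), then $g_b>H$. If it was started by rule (ii), then its initial offset was less than $g_b$, and its offset is now at least $H$. This proves the claim. By (\ref{growth}),
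\[
\sum_{i\ge b}\rho_i~\ge~\frac{H-\gamma}{1+\gamma/H}~\ge~H-1~,
\]
so every item before $b$ has profit at most $\eps\mu/(2n)$.

It follows that every item of profit greater than $\eps\mu/(2n)$ was received with $v\tilde p_i\ge e^{-6\gamma}p_i$. The other items have total profit at most $\eps\mu/2$. Since every item fits by itself, $\mu\le\OPT(I)$, and the lower bound follows.
\end{proof}

\begin{theorem}\label{approx}
There is an absolute constant $L$ such that for every $n\ge2$ and $0<\eps\le1/2$, there is an $(n,\eps)$-accurate network with $L$ hidden layers and width
\[
O\big(\eps^{-3/2}\log^{7/2}(n/\eps)\big)~.
\]
If the number of layers is unrestricted, then width $O(\eps^{-1}\log^3(n/\eps))$ suffices. With any number of layers, the width is at least $\min\{n-1,\,\lceil1/(2\eps)\rceil-1\}$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{alow}. For the upper bounds, let $T$ be the table of the old copy, and let $y$ be the largest point of $\Lambda$ with $T(y)\le1$. By Proposition \ref{scale}, $\OPT(\tilde I)$ is positive, hence at least $2$. So, by Proposition \ref{core}, $y$ exists and
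\[
e^{-(3J+5)\gamma}\,\OPT(\tilde I)~\le~y~\le~\OPT(\tilde I)~.
\]

The product $vy$ is not affine in the state, so we shift the table. Let $\kappa=\lceil o/\gamma\rceil$, where $o$ is the offset of the old copy. For $j=-\lceil2H/\gamma\rceil,\ldots,K$, define
\[
\pi_j=e^{\gamma j}\mu/(4e^H)~,\qquad c_j=T\big(e^{\gamma(j+\kappa)}\big)~,
\]
where $c_j=2$ if the point is not in $\Lambda$. The vector $2-c$ is a shift of $2-T$ by $\lceil2H/\gamma\rceil-\kappa$ positions. By Proposition \ref{up4}, the cell can compute it with $O(K)$ units and store it in the state. The readout $(\pi_j,c_j)$ is then affine, and the estimate lies between $e^{-\gamma}vy$ and $vy$. By Proposition \ref{scale}, it is at most $\OPT(I)$ and at least
\[
e^{-(3J+12)\gamma}(1-\eps/2)\,\OPT(I)~\ge~(1-\eps)\,\OPT(I)~.
\]

Apart from the two copies, the cell has $O(1)$ layers. Their width is $O(H^2/\gamma)$ plus a constant multiple of the width of a copy. Finally, $HJ\gamma^{-3/2}=O(H^{7/2}\eps^{-3/2})$, and both $HJ/\gamma$ and $H^2/\gamma$ are $O(H^3/\eps)$.
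\end{proof}

\begin{remark}\rm
We have not optimized the constant $L$, which exceeds the four hidden layers of the approximation network in \cite{HSk}. For $n\ge1/\eps$ and unrestricted depth, Theorem \ref{approx} is tight up to a factor of $O(\log^3(n/\eps))$. The gap between $\eps^{-1}$ and $\eps^{-3/2}$ at constant depth remains open, as does the factor of $\log P$ in $w_3(P)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BS}
J.~L. Bentley and J.~B. Saxe.
\newblock Decomposable searching problems I: Static-to-dynamic transformation.
\newblock {\em Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem{Blu}
L.~I. Bluestein.
\newblock A linear filtering approach to the computation of discrete Fourier transform.
\newblock {\em IEEE Transactions on Audio and Electroacoustics}, 18(4):451--455, 1970.

\bibitem{Chan}
T.~M. Chan.
\newblock Approximation schemes for 0-1 knapsack.
\newblock In {\em Symposium on Simplicity in Algorithms}, 2018.

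\bibitem{HNRS}
M.~Henzinger, S.~Neumann, H.~R\"acke, and S.~Schmid.
\newblock Dynamic maintenance of monotone dynamic programs and applications.
\newblock In {\em Symposium on Theoretical Aspects of Computer Science}, 2023.

\bibitem{HL}
C.~Hertrich and G.~Loho.
\newblock Neural networks and (virtual) extended formulations.
\newblock {\em arXiv:2411.03006}, 2024.

\bibitem{HSe}
C.~Hertrich and L.~Sering.
\newblock ReLU neural networks of polynomial size for exact maximum flow computation.
\newblock {\em Mathematical Programming}, 2024. arXiv:2102.06635.

\bibitem{HSk}
C.~Hertrich and M.~Skutella.
\newblock Provably good solutions to the knapsack problem via neural networks of bounded size.
\newblock {\em INFORMS Journal on Computing}, 35(5), 2023. arXiv:2005.14105.

\bibitem{IK}
O.~H. Ibarra and C.~E. Kim.
\newblock Fast approximation algorithms for the knapsack and sum of subset problems.
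\newblock {\em Journal of the ACM}, 22(4):463--468, 1975.

\bibitem{MB}
A.~Mukherjee and A.~Basu.
\newblock Lower bounds over Boolean inputs for deep neural networks with ReLU gates.
\newblock {\em arXiv:1711.03073}, 2017.

\bibitem{Nus}
H.~J. Nussbaumer.
\newblock Fast polynomial transform algorithms for digital convolution.
\newblock {\em IEEE Transactions on Acoustics, Speech, and Signal Processing}, 28(2):205--215, 1980.

\bibitem{OvL}
M.~H. Overmars and J.~van Leeuwen.
\newblock Worst-case optimal insertion and deletion methods for decomposable searching problems.
\newblock {\em Information Processing Letters}, 12(4):168--173, 1981.

\bibitem{Rad}
C.~M. Rader.
\newblock Discrete Fourier transforms when the number of data samples is prime.
\newblock {\em Proceedings of the IEEE}, 56(6):1107--1108, 1968.

\bibitem{SRV}
I.~Safran, D.~Reichman, and P.~Valiant.
\newblock How many neurons does it take to approximate the maximum?
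\newblock In {\em Symposium on Discrete Algorithms}, 2024.

\bibitem{Wag}
E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne, and I.~Posner.
\newblock Universal approximation of functions on sets.
\newblock {\em arXiv:2107.01959}, 2021.

\end{thebibliography}

\end{document}
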